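# Exponentially accurate Gibbs representations of predictively oriented posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictively oriented posterior is defined implicitly, and is computed through an explicit Gibbs measure on $m$ particles whose bias decays polynomially in $m$. We show that this bias can be removed to all orders at once. For kernel scores and for the logarithmic score, we give an explicit augmented density under which half of the particles are independent draws from the exact posterior, up to a total variation error that is exponentially small in $m$. At learning rate $\lambda$, the exponent is of order $m/\lambda$ for bounded kernels, and also for the logarithmic score with $n\le\lambda^2$ observations. No representation which uses the prior only as a product factor achieves an exponent of larger order.

## 1 Introduction

A predictively oriented (PrO) posterior is a distribution over parameters chosen for the quality of the mixture predictive it induces (Lai and Yao, 2024; Shen et al., 2025; McLatchie et al., 2025). Its objective is non-linear in the distribution, so its density is known only through a fixed-point equation.

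McLatchie et al. (2026) make this object accessible to Markov chain Monte Carlo (MCMC) by replacing it with an explicit Gibbs measure on $m$ particles. A Metropolis correction then eliminates discretisation error, and the only systematic error left comes from $m$ being finite. They bound this error by a multiple of $\lambda/m$ in Kullback–Leibler divergence, where $\lambda$ is the learning rate; see also Nitanda (2024). They leave open how many particles a given accuracy requires.

A sharper analysis of the same measure can only go so far. Under further assumptions, the law of $k$ particles in a mean-field system is within $O(k/m)$ of its limit in total variation, and this order cannot be improved in general (Lacker, 2022; Ren and Wang, 2024; see also Kook et al., 2024, and Arnese and Lacker, 2026). For mean-field dynamics, extrapolation in $m$ cancels a fixed number of terms of the error (Chassagneux et al., 2022). Closest in aim to our work is the preprint *Finite-particle bias correction for entropy-regularised mean-field optimisation* (2026). It improves the one-particle marginal by tilting the Gibbs measure or reweighting its particles, so the idea of changing the target rather than increasing $m$ appears there first. We know of no earlier Gibbs representation with exponentially small bias, and of no lower bound covering all such representations.

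We determine how accurate a Gibbs representation can be. For kernel scores, we attach a Gaussian process to the particles, and multiply the target by an exponential or a gamma density evaluated at each of its values. This has three consequences.

1. The bias falls to $\exp(-cm/\lambda)$, times an explicit prefactor. As $\epsilon\to0$, accuracy $\epsilon$ in total variation takes of order $\lambda\log(1/\epsilon)$ particles, against $\lambda/\epsilon^2$ from the bound of McLatchie et al. (2026).
2. The same bound holds for the *joint* law of $m/2$ particles. At this size, estimates of order $k/m$ do not even tend to zero.
3. The order $m/\lambda$ of the exponent is optimal, even among schemes with arbitrary auxiliary variables and signed weights.

No differentiability, functional inequality or weak-interaction condition is needed, and the construction uses no preliminary estimate of the posterior.

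Section 2 fixes the setting and Section 3 gives the construction. Section 4 states the upper and lower bounds, and Section 5 treats the logarithmic score. All proofs are in the Appendix.

## 2 The predictively oriented posterior

Let $\{P_\theta:\theta\in\Theta\}$ be a model, $\Pi$ a prior and $x_{1:n}$ the data, which are fixed throughout. Write $P_Q=\int P_\theta\,\mathrm dQ(\theta)$, and let $S_n(P)=n^{-1}\sum_iS(P,x_i)$ for a scoring rule $S$. The PrO posterior with learning rate $\lambda$ is

$$
Q_n=\operatorname*{arg\,min}_{Q\in\mathcal P(\Theta)}\Big\{S_n(P_Q)+\frac{d_{\mathrm{KL}}(Q;\Pi)}{\lambda}\Big\}.\tag{1}
$$

The particle Gibbs measure of McLatchie et al. (2026) is

$$
\mathrm dQ_{n,m}(\theta_{1:m})\propto\exp\Big\{-m\lambda\,S_n\Big(\frac1m\sum_{j=1}^mP_{\theta_j}\Big)\Big\}\,\mathrm d\Pi^{\otimes m}(\theta_{1:m}).\tag{2}
$$

We consider the same two families of scores as they do, beginning with kernel scores.

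**Assumption 1.** There are a measurable map $\theta\mapsto X_\theta$ into a separable real Hilbert space and a constant $V\ge1/\lambda$ such that $\|X_\theta-X_{\theta'}\|^2\le V$ for all $\theta,\theta'$ and, up to an additive constant,

$$
S_n(P_Q)=\frac12\Big\|\int X_\theta\,\mathrm dQ(\theta)\Big\|^2 .
$$

For the squared maximum mean discrepancy under a bounded kernel, $X_\theta$ is $\sqrt2$ times the difference between the mean embeddings of $P_\theta$ and of the data. The assumption also covers mean-field neural networks with bounded neurons and squared loss.

Let $\bar X$ and $\Sigma$ be the mean and covariance operator of $X_\theta$ under $Q_n$. The minimiser in (1) exists, is unique, and satisfies

$$
\mathrm dQ_n(\theta)\propto\exp(-\lambda\langle\bar X,X_\theta\rangle)\,\mathrm d\Pi(\theta);\tag{3}
$$

see Appendix A.1. The complexity of the model enters our bounds through

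$$
\Delta=\det(I+\lambda\Sigma).
$$

The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

## 3 An augmented Gibbs measure

Fix $m\ge4$ and $1\le k\le m/2$. The first $k$ particles are the *output* particles, and the others are *auxiliary*. For $h\in\mathbb R^m$ define

$$
\Psi(h)=\prod_{j=1}^ke^{-h_j}\mathbf 1\{h_j>0\}\prod_{j=k+1}^mh_je^{-h_j}\mathbf 1\{h_j>0\}.\tag{4}
$$

Let $K=K(\theta_{1:m})$ be the $m\times m$ matrix with entries $(\lambda/m)\langle X_{\theta_j},X_{\theta_l}\rangle$. The *augmented Gibbs measure* on $\Theta^m\times\mathbb R^m\times\mathbb R$ is

$$
\mathrm d\widetilde Q_{n,m}(\theta_{1:m},g,t)\propto\Psi(t\mathbf 1+K^{1/2}g)\;e^{-\|g\|^2/2}\;\mathrm dQ_{n,m}(\theta_{1:m})\,\mathrm dg\,\mathrm dt.\tag{5}
$$

It can be normalised, because $0<\int\Psi(t\mathbf 1+h)\,\mathrm dt\le1$ for every $h$. Its density can be evaluated pointwise from the inner products already needed for (2), so it can be targeted by MCMC. Given the particles, the law of $(g,t)$ is log-concave. We write $\widetilde Q_{n,m}^{(1:k)}$ for the law of the output particles, and $\widetilde Q_{n,m}^{(1)}$ for the law of the first.

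The idea is as follows. By the Hubbard–Stratonovich transformation, the particles in (2) behave like independent draws from $Q_n$ perturbed by a common *imaginary* Gaussian field. The fluctuations of this field cause the bias. In (5) we add a *real* field with the same covariance, and the law of the resulting complex field $\xi$ is invariant under $\xi\mapsto e^{\mathrm i\varphi}\xi$.

The factors in (4) are chosen so that, once the indicators are dropped and the particles integrated out, the integrand is holomorphic in $e^{\mathrm i\varphi}$. The mean value property then removes the field from the output particles exactly. The only error comes from the indicators, which matter only when the field takes an exponentially unlikely value. This cancellation is in the spirit of the localisation identities of Parisi and Sourlas (1979), although our proof does not use them.

## 4 Theoretical guarantees

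### 4.1 Finite-particle bias

**Theorem 1.** *Under Assumption 1, let*

$$
\epsilon_m=Cm^2\,\Delta\,\exp\Big(-\frac{c\,m}{\lambda V}\Big).
$$

*If $\epsilon_m\le1$, then for every $1\le k\le m/2$,*

$$
d_{\mathrm{TV}}\big\{\widetilde Q_{n,m}^{(1:k)},\,Q_n^{\otimes k}\big\}\le\epsilon_m
\qquad\text{and}\qquad
\sup_{\theta\in\Theta}\Big|\frac{\mathrm d\widetilde Q^{(1)}_{n,m}}{\mathrm dQ_n}(\theta)-1\Big|\le\epsilon_m.\tag{6}
$$

By the first inequality, a single draw from (5) contains $\lfloor m/2\rfloor$ essentially independent draws from the exact PrO posterior. The second gives $d_{\mathrm{KL}}(\widetilde Q^{(1)}_{n,m};Q_n)\le\epsilon_m^2$. It also shows that tail probabilities and predictive densities are reproduced with *relative* error at most $\epsilon_m$. For accuracy $\epsilon\le1/2$, it suffices that

$$
m\ \ge\ C\lambda V\{\log\Delta+\log(\lambda V/\epsilon)\}.\tag{7}
$$

We always have $\log\Delta\le\lambda\operatorname{tr}\Sigma\le\lambda V$, and smooth models do much better. If all the $X_\theta$ lie within distance $\rho$ of a $d$-dimensional subspace, then the eigenvalues of $\Sigma$ beyond the $d$-th sum to at most $\rho^2$, and so

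$$
\log\Delta\le d\log(1+\lambda V)+\lambda\rho^2.\tag{8}
$$

For example, let $\Theta\subset\mathbb R^p$ be compact and $\theta\mapsto X_\theta$ analytic near it. Piecewise Taylor approximation gives $\rho=\lambda^{-1/2}$ with $d=O(\log^p\lambda)$. Then $O(\lambda\log^{p+1}\lambda)$ particles make the bias smaller than every power of $1/\lambda$, whatever the prior.

An existing sampler for (2) can also be used unchanged, followed by a rejection step.

**Corollary 1.** *Let $k=1$ and $\epsilon_m\le1$. Independently draw $\theta_{1:m}\sim Q_{n,m}$, $g\sim\mathcal N(0,I_m)$ and a standard exponential variable $E$. Put $h=t\mathbf 1+K^{1/2}g$, with $t$ chosen so that $h_1=E$, and accept with probability $\prod_{j\ge2}\max(h_j,0)e^{1-h_j}$. Then an accepted $\theta_1$ has law $\widetilde Q^{(1)}_{n,m}$, and the acceptance probability is at least $1/(3\Delta\sqrt m)$.*

### 4.2 Optimality

A lower bound requires a definition of representation, since otherwise $Q_n$ would represent itself with one particle. The measures (2) and (5) are explicit because they involve no integral against the prior, which appears only as the factor $\Pi^{\otimes m}$. We take this as the definition.

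Fix the model, data, score and learning rate. An *$m$-particle representation* assigns to each bounded $f:\Theta\to\mathbb R$ a function $N_f:\Theta^m\to\mathbb R$ not depending on $\Pi$, and approximates $\int f\,\mathrm dQ_n$ by

$$
\widehat Q_\Pi(f)=\frac{\int N_f\,\mathrm d\Pi^{\otimes m}}{\int N_1\,\mathrm d\Pi^{\otimes m}},
$$

where the denominator is assumed not to vanish. This allows any modified particle loss, any auxiliary variables and any weights, signed or not, provided that they are specified without reference to the prior. Passing to a common denominator shows that it also allows extrapolation across several systems with $m$ particles in total.

**Theorem 2.** *Let $P_\theta$ be the Bernoulli law with mean $\theta\in\{1/2,1\}$, and let $x_1=\dots=x_n=1$. Use either the logarithmic score or the kernel score with kernel $\mathbf 1\{x=x'\}$. There is a universal $\lambda_0$ such that, whenever $m\ge\lambda\ge\lambda_0$, every $m$-particle representation satisfies*

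$$
\sup_\Pi\big|\widehat Q_\Pi(\mathbf 1_{\{1\}})-Q_n(\{1\})\big|\ \ge\ m^{-9}\exp(-Cm/\lambda).
$$

In particular, no finite number of particles gives an exact representation in this example. To combine the two theorems, define the *optimal bias* of a problem as

$$
\inf\ \sup_\Pi\ \sup_{0\le f\le1}\Big|\widehat Q_\Pi(f)-\int f\,\mathrm dQ_n\Big|,
$$

where the infimum is over $m$-particle representations. Let $\mathcal E(m,\lambda)$ be the supremum of the optimal bias over all problems satisfying Assumption 1 with $V=1$.

**Corollary 2.** *For $\lambda\ge\lambda_0$ and $m\ge C\lambda^2$,*

$$
\exp(-Cm/\lambda)\le\mathcal E(m,\lambda)\le\exp(-cm/\lambda).
$$

*If the supremum is restricted to Hilbert spaces of dimension at most $d$, where $d\ge1$, then the same bounds hold for all $m\ge Cd\lambda\log\lambda$.*

## 5 The logarithmic score

The logarithmic score is not quadratic, but the construction carries over once the Gaussian factor is replaced by a Bessel function.

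**Assumption 2.** The score is $S_n(P_Q)=-n^{-1}\sum_i\log p_Q(x_i)$, and $\lambda\ge1$. For each $i$ we have $\int p_\theta(x_i)\,\mathrm d\Pi(\theta)>0$, and a finite bound $\bar p_i\ge\sup_\theta p_\theta(x_i)$ is known.

The likelihood need not be bounded away from zero. Writing $p_i^*=p_{Q_n}(x_i)$, the fixed-point equation is now

$$
\mathrm dQ_n(\theta)\propto\exp\Big\{\frac\lambda n\sum_{i=1}^n\frac{p_\theta(x_i)}{p_i^*}\Big\}\,\mathrm d\Pi(\theta).\tag{9}
$$

Let $\alpha=m\lambda/n$, which need not be an integer, and let $A_i=\sum_jp_{\theta_j}(x_i)$. As McLatchie et al. (2026) observe, (2) becomes the tempered mixture posterior $\mathrm dQ_{n,m}\propto\prod_iA_i^\alpha\,\mathrm d\Pi^{\otimes m}$. Define

$$
\phi_\alpha(y)=e^y\sum_{r=0}^\infty\frac{\Gamma(\alpha+1)\,(-\alpha y)^r}{r!\,\Gamma(\alpha+r+1)}.
$$

For $y>0$ this is a positive multiple of the Bessel function $J_\alpha(2\sqrt{\alpha y})$. The first positive zero of $J_\alpha$ exceeds $\alpha$ (Watson, 1944, Section 15.3), so $\phi_\alpha>0$ on $(-\infty,\alpha/4]$.

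Introduce $\tau\in\mathbb R^n$ and $t\in\mathbb R$, and put $h_j=t+\sum_i\tau_ip_{\theta_j}(x_i)$. The augmented Gibbs measure is

$$
\mathrm d\widetilde Q_{n,m}(\theta_{1:m},\tau,t)\propto\Psi(h)\prod_{i=1}^n\Big[\phi_\alpha(\tau_iA_i)\,\mathbf 1\Big\{|\tau_i|\le\frac{\lambda}{4n\bar p_i}\Big\}\Big]\,\mathrm dQ_{n,m}(\theta_{1:m})\,\mathrm d\tau\,\mathrm dt.\tag{10}
$$

The constraint on $\tau$ ensures that $\tau_iA_i\le\alpha/4$. Hence (10) is again a probability measure with an explicit density.

Let $\Sigma$ now be the covariance matrix of $\{n^{-1/2}p_\theta(x_i)/p_i^*\}_{i\le n}$ under $Q_n$. Put $\Delta=\det(I+\lambda\Sigma)$ and $B=\max_i\bar p_i/p_i^*$. These quantities appear in the bound but not in the construction.

**Theorem 3.** *Under Assumption 2, let*

$$
\epsilon_m=Cm^2n\,\Delta\,\exp\Big\{\frac{Cn}\alpha-\frac c{B^2}\min\Big(\frac m\lambda,\alpha\Big)\Big\}.
$$

*If $\epsilon_m\le1$, then the measure (10) satisfies both inequalities in (6) for every $1\le k\le m/2$.*

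The bias is therefore exponentially small in $m$ at every learning rate $\lambda\ge1$. When $\lambda\ge\sqrt n$ and $m\ge CBn$, the bound simplifies to $Cm^3\Delta\exp\{-cm/(\lambda B^2)\}$. This includes the choice $\lambda=n$. Since $B\le2$ in the example of Theorem 2, the order $m/\lambda$ is again optimal.

## 6 Discussion

Polynomial finite-particle bias is not inherent in representing a PrO posterior by a Gibbs measure. For bounded kernels the best achievable bias is $\exp\{-\Theta(m/\lambda)\}$, and one explicit density attains this rate for all priors.

Several questions remain. We have not optimised the constants, so (7) gives the order of the particle budget rather than a numerical prescription. For the most complex models, where $\log\Delta$ is of order $\lambda$, the range $\lambda\log\lambda\ll m\ll\lambda^2$ is open. Our results concern the target distribution: they assume that the score is evaluated exactly, and they do not bound the mixing time of any particular chain. Finally, we do not know an explicit positive density with the same property for a general analytic score.

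## References

Arnese, M. and Lacker, D. (2026). Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988.

Chassagneux, J.-F., Szpruch, L. and Tse, A. (2022). Weak quantitative propagation of chaos via differential calculus on the space of measures. *Ann. Appl. Probab.* 32.

*Finite-particle bias correction for entropy-regularised mean-field optimisation* (2026). arXiv:2612.13331.

Gonchar, A. A. (1978). On the speed of rational approximation of some analytic functions. *Math. USSR Sbornik* 34.

Kook, Y., Zhang, M. S., Chewi, S., Erdogdu, M. A. and Li, M. B. (2024). Sampling from the mean-field stationary distribution. arXiv:2402.07355.

Lacker, D. (2022). Quantitative approximate independence for continuous mean field Gibbs measures. *Electron. J. Probab.* 27.

Lai, J. and Yao, Y. (2024). Predictive variational inference: learn the predictively optimal posterior distribution. arXiv preprint.

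McLatchie, Y., Chérief-Abdellatif, B.-E., Frazier, D. T. and Knoblauch, J. (2025). Predictively oriented posteriors. arXiv:2510.01915.

McLatchie, Y., Sharrock, L., Frazier, D. T. and Knoblauch, J. (2026). Gibbs representations of predictively oriented posteriors. arXiv:2610.01818.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11.

Nitanda, A. (2024). Improved particle approximation error for mean field neural networks. *NeurIPS*.

Parisi, G. and Sourlas, N. (1979). Random magnetic fields, supersymmetry, and negative dimensions. *Phys. Rev. Lett.* 43.

Ren, Z. and Wang, S. (2024). Size of chaos for Gibbs measures of mean field interacting diffusions. arXiv:2411.14236.

Shen, Z., Knoblauch, J., Power, S. and Oates, C. J. (2025). Prediction-centric uncertainty quantification via MMD. *AISTATS*.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

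## Appendix A Proofs of main results

### A.1 The fixed-point equations

We include this standard duality argument because we impose no condition on the prior.

Under Assumption 1, the function $w\mapsto\|w\|^2/(2\lambda)+\log\int e^{-\langle w,X_\theta\rangle}\mathrm d\Pi$ is smooth, convex and coercive. At its minimiser, the measure $\mathrm dQ\propto e^{-\langle w,X_\theta\rangle}\mathrm d\Pi$ satisfies $w=\lambda\int X_\theta\,\mathrm dQ$, which is (3).

Under Assumption 2, use instead

$$
w\mapsto\log\int e^{\sum_iw_ip_\theta(x_i)}\,\mathrm d\Pi-\frac\lambda n\sum_i\log w_i
$$

on $(0,\infty)^n$. This has compact sublevel sets by Jensen's inequality, and its minimiser yields a solution $Q$ of (9).

In both cases, convexity of the score shows that the objective in (1) at any $Q'$ exceeds its value at $Q$ by at least $d_{\mathrm{KL}}(Q';Q)/\lambda$. So $Q$ is the unique minimiser.

### A.2 A cancellation principle

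Theorems 1 and 3 both follow from Proposition A.3 below. Fix probability measures $Q$ and $\nu$ on $\Theta$ and a measurable $f:\Theta^k\to[-1,1]$. Put

$$
\mu=\nu\otimes Q^{\otimes(m-1)},\qquad \mu(f)=\int f(\theta_{1:k})\,\mathrm d\mu,\qquad \ell=m-k,\qquad G=\int_0^\infty s^\ell e^{-ms}\,\mathrm ds=\frac{\ell!}{m^{\ell+1}}.
$$

Since $\ell\ge m/2$ and $\ell!\ge(\ell/e)^\ell$,

$$
(2e)^{-\ell}\le\{\ell/(em)\}^\ell\le mG.\tag{A.1}
$$

For measurable $\xi:\Theta\to\mathbb C$ and $t\in\mathbb R$, let $h_j=t+\operatorname{Re}\xi(\theta_j)$ and define

$$
T(t,\xi)=\int f(\theta_{1:k})\,\Psi(h)\,e^{-\mathrm i\sum_j\operatorname{Im}\xi(\theta_j)}\,\mathrm d\mu .
$$

Dropping the indicators in $\Psi$ gives

$$
T^0(t,\xi)=e^{-mt}\int f(\theta_{1:k})\prod_{j=1}^me^{-\xi(\theta_j)}\prod_{j>k}h_j\,\mathrm d\mu .
$$

**Lemma A.1.** *Suppose that $\int e^{2|\xi|}\,\mathrm d(Q+\nu)<\infty$ and $\int\xi\,\mathrm dQ=0$, and put $\sigma=\frac12\int|\xi|^2\,\mathrm dQ$. If $r$ is holomorphic near the closed unit disc and $r(0)=1$, then*

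$$
\frac1{2\pi}\int_0^{2\pi}r(e^{\mathrm i\varphi})\,T^0(t,e^{\mathrm i\varphi}\xi)\,\mathrm d\varphi=\mu(f)\,e^{-mt}(t-\sigma)^\ell .
$$

*Proof.* For $|z|=1$ we have $\operatorname{Re}(z\xi)=(z\xi+\bar\xi/z)/2$. Since $\int\bar\xi\,\mathrm dQ=0$, each auxiliary particle contributes the factor

$$
\int\{t+\operatorname{Re}(z\xi)\}e^{-z\xi}\,\mathrm dQ=\int\Big\{\Big(t+\frac{z\xi}2\Big)e^{-z\xi}+\bar\xi\,\frac{e^{-z\xi}-1}{2z}\Big\}\,\mathrm dQ .
$$

The right-hand side is holomorphic in $|z|<2$ and equals $t-\sigma$ at $z=0$. The output particles contribute $\int f\prod_{j\le k}e^{-z\xi(\theta_j)}\,\mathrm d\mu$, which is holomorphic in $|z|<2$ and equals $\mu(f)$ at $z=0$. The mean value property gives the claim. ∎

The next lemma controls the indicators. Let $J=[1/20,5]$ and

$$
U(\xi)=\int e^{2|\xi|}\,\mathbf 1\{|\xi|>1/40\}\,\mathrm d(Q+\nu).
$$

**Lemma A.2.** *(i) For every $\xi$, we have $\int_{\mathbb R}|T(t,\xi)|\,\mathrm dt\le CmG$.*

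*(ii) If $U=U(\xi)\le1/(40m)$, then*

$$
\Big|\int_{\mathbb R}T\,\mathrm dt-\int_JT^0\,\mathrm dt\Big|\le Cm^2G\,(U+e^{-cm}),
\qquad
\Big|\int_Je^{-mt}(t-\sigma)^\ell\,\mathrm dt-Ge^{-m\sigma}\Big|\le CmG\,e^{-cm}.
$$

*Proof.* Write $h=t+\operatorname{Re}\xi$, and define the following functions of $t$, all with values in $[0,1]$:

$$
a=\int_{h>0}e^{-h}\,\mathrm dQ,\qquad a_\nu=\int_{h>0}e^{-h}\,\mathrm d\nu,\qquad b=\int_{h>0}he^{-h}\,\mathrm dQ .
$$

Then $|T|\le a_\nu a^{k-1}b^\ell$, and $\int_{\mathbb R}b\,\mathrm dt=1$ by Fubini's theorem.

(i) Apply Jensen's inequality to the concave function $x\mapsto-x\log x$ and the variable $e^{-h}\mathbf 1\{h>0\}$. This gives $b\le-a\log a$. Hence, by (A.1),

$$
a^{k-1}b^{\ell-1}\le\sup_{s\ge0}s^{\ell-1}e^{-(m-2)s}=\Big\{\frac{\ell-1}{e(m-2)}\Big\}^{\ell-1}\le e^2\Big(\frac\ell{em}\Big)^{\ell-1}\le2e^3mG .
$$

Integrating the remaining factor $b$ yields

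$$
\int_{\mathbb R}a_\nu a^{k-1}b^\ell\,\mathrm dt\le2e^3mG,\tag{A.2}
$$

which proves (i).

(ii) First let $t\in J$. The set $\{|\xi|\le1/40\}$ has mass at least $1/2$ under both $Q$ and $\nu$, and on it $1/40\le h\le6$. So $a,a_\nu,b\ge c$. Wherever $h\le0$, we have $|\xi|>1/40$ and $|h|\le|\xi|$, so that $\max(1,|h|)e^{-h}\le e^{2|\xi|}$. Therefore

$$
|T-T^0|\le(a_\nu+U)(a+U)^{k-1}(b+U)^\ell-a_\nu a^{k-1}b^\ell\le\{(1+CU)^m-1\}\,a_\nu a^{k-1}b^\ell .
$$

Since $mU\le1$, the factor in braces is at most $CmU$. By (A.2), $\int_J|T-T^0|\,\mathrm dt\le Cm^2GU$.

Next let $t\notin J$. On $\{|\xi|\le1/40\}$, either $h\le3/40$ or $h\ge4.9$. So $b\le3/40+U\le1/10$, and by (A.1),

$$
\int_{\mathbb R\setminus J}|T|\,\mathrm dt\le10^{-(\ell-1)}\le10\,mG\,(2e/10)^\ell\le CmGe^{-cm}.
$$

This proves the first inequality.

For the second, note that $\sigma\le(40^{-2}+U)/2\le1/40$ and that

$$
\int_Je^{-mt}(t-\sigma)^\ell\,\mathrm dt=e^{-m\sigma}\int_{J-\sigma}s^\ell e^{-ms}\,\mathrm ds .
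$$

The interval $J-\sigma$ lies in $(0,\infty)$, and $se^{-s}\le1/10$ for positive $s$ outside it. The omitted part of $G$ is therefore again at most $10^{-(\ell-1)}$. ∎

We now make $\xi$ random. Let $Y(\theta)=\{Y_i(\theta)\}_i$ be a finite or infinite sequence of real measurable functions. Suppose that $\int Y\,\mathrm dQ=0$ and $\sum_iY_i(\theta)^2\le V$ for all $\theta$, where $\lambda V\ge1$. Let $\Sigma$ be the covariance of $Y$ under $Q$, and $\Delta=\det(I+\lambda\Sigma)$.

Let $\zeta=(\zeta_i)$ be complex variables whose real and imaginary parts are all independent and standard normal. Define

$$
\xi(\theta)=(\lambda/m)^{1/2}\sum_i\zeta_iY_i(\theta),\tag{A.3}
$$

with value zero where the series diverges. This is jointly measurable, and replacing $\zeta$ by $z\zeta$ replaces $\xi$ by $z\xi$. Almost surely $\int\xi\,\mathrm dQ=0$, because this variable has zero second moment. Call an event *circular* if it is invariant under $\zeta\mapsto z\zeta$ for all $|z|=1$.

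**Proposition A.3.** *Let $R=R(\zeta)$ vanish outside a circular event $D_0$, and suppose that $\mathbb E|R|^2\le M^2$ with $M\ge1$. Suppose also that, for each $\zeta\in D_0$, the function $z\mapsto R(z\zeta)$ on the unit circle extends holomorphically to a neighbourhood of the closed disc, with value $1$ at the origin. Then*

$$
\Big|\frac1G\,\mathbb E\Big\{R\int_{\mathbb R}T(t,\xi)\,\mathrm dt\Big\}-\frac{\mu(f)}\Delta\Big|\le CMm^2\exp\Big(-\frac{cm}{\lambda V}\Big)+\mathrm{pr}(D_0^c).
$$

*Proof.* Let $v=\lambda V/m$. For each $\theta$ we have $\mathrm{pr}\{|\xi(\theta)|>x\}\le e^{-x^2/(2v)}$. So there are universal constants $C_1\ge1$ and $0<c_1\le1$ such that $\mathbb EU(\xi)\le\delta^2$ whenever $v\le1$, where $\delta=C_1e^{-c_1/v}$.

If $\delta>1/(40m)$, then Lemma A.2(i) bounds the left-hand side by $CMm\le CMm^2\delta$, and we are done. So assume that $\delta\le1/(40m)$, which forces $v\le1$. The event

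$$
D=\Big\{U(\xi)\le\delta,\ \int\xi\,\mathrm dQ=0\Big\}
$$

is circular, and $\mathrm{pr}(D^c)\le\delta$ by Markov's inequality.

By Lemma A.2(i) and the Cauchy–Schwarz inequality, $D^c$ contributes at most $CMmG\delta^{1/2}$ to the expectation. On $D$, Lemma A.2(ii) lets us replace $\int_{\mathbb R}T$ by $\int_JT^0$, at a cost of $CMm^2G(\delta+e^{-cm})$.

The function $T^0$ is bounded on $J\times D$. The law of $\zeta$ and the event $D\cap D_0$ are invariant under rotation. Averaging over rotations and applying Lemma A.1 therefore gives

$$
\mathbb E\Big\{\mathbf 1_DR\int_JT^0\,\mathrm dt\Big\}=\mu(f)\,\mathbb E\Big\{\mathbf 1_{D\cap D_0}\int_Je^{-mt}(t-\sigma)^\ell\,\mathrm dt\Big\}.
$$

By Lemma A.2(ii), the last expectation differs from $G\,\mathbb Ee^{-m\sigma}$ by at most $G\{Cme^{-cm}+\delta+\mathrm{pr}(D_0^c)\}$.

Finally, $m\sigma$ has the law of $(\lambda/2)\sum_i\sigma_i|\zeta_i|^2$, where the $\sigma_i$ are the eigenvalues of $\Sigma$. Hence $\mathbb Ee^{-m\sigma}=\prod_i(1+\lambda\sigma_i)^{-1}=1/\Delta$. Adding the errors and using $m\ge1/v$ completes the proof. ∎

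### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take $Q=Q_n$, and let $Y(\theta)$ be the coordinates of $X_\theta-\bar X$ in an orthonormal basis. Expanding the square in (2) about $\bar X$ and using (3), we obtain

$$
\frac{\mathrm dQ_{n,m}}{\mathrm dQ_n^{\otimes m}}\propto\exp\Big\{-\frac\lambda{2m}\Big\|\sum_jY(\theta_j)\Big\|^2\Big\}=\mathbb E\,e^{-\mathrm i\sum_j\operatorname{Im}\xi(\theta_j)}.\tag{A.4}
$$

The integral $\int\Psi(t\mathbf 1+y)\,\mathrm dt$ depends on $y\in\mathbb R^m$ only through the differences $y_j-y_1$. These differences have the same Gaussian law for $y=K^{1/2}g$ as for $y=\{\operatorname{Re}\xi(\theta_j)\}_j$. Moreover, $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are independent. So under (5), the density of $\theta_{1:m}$ with respect to $Q_n^{\otimes m}$ is proportional to

$$
W(\theta_{1:m})=\mathbb E\int_{\mathbb R}\Psi\big[\{t+\operatorname{Re}\xi(\theta_j)\}_j\big]\,e^{-\mathrm i\sum_j\operatorname{Im}\xi(\theta_j)}\,\mathrm dt .
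$$

By Fubini's theorem, $\int fW\,\mathrm d\mu=\mathbb E\int T\,\mathrm dt$. Apply Proposition A.3 with $R=1$. For a suitable choice of the constants in $\epsilon_m$,

$$
\Big|\frac\Delta G\int fW\,\mathrm d\mu-\mu(f)\Big|\le\frac{\epsilon_m}4\qquad\text{for all $f$ and $\nu$.}\tag{A.5}
$$

The case $f=1$, $\nu=Q_n$ controls the normalising constant. When $\epsilon_m\le1$, dividing by it gives

$$
\Big|\frac{\int fW\,\mathrm d\mu}{\int W\,\mathrm dQ_n^{\otimes m}}-\mu(f)\Big|\le\epsilon_m .
$$

Taking $\nu=Q_n$ and arbitrary $f$ gives the first inequality in (6). Taking $\nu=\delta_\theta$ and $f=1$ gives the second. ∎

*Proof of Corollary 1.* Given $\theta_{1:m}$ and $g$, the proposed $t$ has density $e^{-h_1}\mathbf 1\{h_1>0\}$. Its product with the acceptance probability is $e^{m-1}\Psi(h)$, so accepted draws follow (5).

The function in (A.4) is at most one, and hence so is its normalising constant. The overall acceptance probability is therefore at least $e^{m-1}\int W\,\mathrm dQ_n^{\otimes m}$. By (A.5) this is at least $e^{m-1}G/(2\Delta)$. For $k=1$, Stirling's bound gives $G=m!/m^{m+1}\ge(2\pi/m)^{1/2}e^{-m}$, and the claim follows. ∎

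### A.4 Proofs of Theorem 2 and Corollary 2

Let $a=Q(\{1\})$ in the example of Theorem 2, and write $F(a)=S_n(P_Q)$. Then $F'(a)=a-1$ for the kernel score, and $F'(a)=-1/(1+a)$ for the logarithmic score.

Let $z=\Pi(\{1\})/\Pi(\{1/2\})$ be the prior odds. The posterior mass $a(z)=Q_n(\{1\})$ is the unique solution in $(0,1)$ of

$$
\log z=\chi(a):=\log\frac a{1-a}+\lambda F'(a).
$$

For any $N:\Theta^m\to\mathbb R$, the integral $\int N\,\mathrm d\Pi^{\otimes m}$ is $(1+z)^{-m}$ times a polynomial in $z$ of degree at most $m$. So every $m$-particle representation reports a rational function of $z$ of degree at most $m$, and we must bound its distance from $a(z)$.

We first show that $a$ is a Stieltjes transform. The asymptotic theory of rational approximation to such functions is classical (Gonchar, 1978). We need a bound that is uniform in $\lambda$, which we prove directly, using geometric nodes as in Newman (1964).

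**Lemma A.4.** *There are $\gamma_0\in\mathbb R$, $\gamma_1\ge0$ and a positive measure $\varpi$ on $[0,\infty)$ such that*

$$
a(z)=\gamma_0+\gamma_1z+\int\Big(\frac s{1+s^2}-\frac1{z+s}\Big)\,\mathrm d\varpi(s),\qquad z>0.\tag{A.6}
$$

*If $\lambda\ge\lambda_0$, then $\mathrm d\varpi\ge(c/\lambda)\,\mathrm ds$ on an interval of the form $[s_0,s_0e^{c\lambda}]$ with $s_0>0$.*

*Proof.* Let $\mathbb H$ be the upper half-plane and $\mathbb S=\{0<\operatorname{Im}x<\pi\}$. The logit function maps $\mathbb H$ onto $\mathbb S$, and $F'$ maps $\mathbb H$ into itself. As $a$ approaches the boundary of $\mathbb H$ in the Riemann sphere, there are three cases:

- at a point of $(0,1)$, we have $\operatorname{Im}\chi\to0$;
- at $0$ or $1$, we have $|\chi|\to\infty$;
- at any other point, the imaginary part of the logit tends to $\pi$, so $\liminf\operatorname{Im}\chi\ge\pi$.

Hence $\chi:\mathbb H\cap\chi^{-1}(\mathbb S)\to\mathbb S$ is proper. All points of $\mathbb S$ therefore have the same number of preimages, counted with multiplicity.

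As $x\in\mathbb S$ tends to a real number, the imaginary part of the logit of any preimage tends to zero. So the preimages converge to the unique real solution in $(0,1)$. Since $\chi'>0$ there, the number of preimages is one.

It follows that $a(z)$ continues analytically from $(0,\infty)$ to a map $\mathbb H\to\mathbb H$. The Nevanlinna representation of such maps is (A.6). The representing measure does not charge the positive axis, because $a$ is real and analytic there.

As $\lambda\to\infty$, $\chi/\lambda$ converges to $F'$ uniformly near $1/2$, and $F''(1/2)>0$. So for $\lambda\ge\lambda_0$ there is a fixed disc about $1/2$ on which $\chi$ is injective with $|\chi'|\le C\lambda$, and whose image contains the disc of radius $2c\lambda$ about $\chi(1/2)$.

Increasing $\lambda_0$ if necessary, the inverse of $\chi$ thus continues across $x=\log s+\mathrm i\pi$ whenever $|\log s-\chi(1/2)|\le c\lambda$. At such points $\pi=\operatorname{Im}\chi(a)\le C\lambda\operatorname{Im}a$. By Stieltjes inversion, $\varpi$ has density $\pi^{-1}\operatorname{Im}a\ge1/(C\lambda)$ there. ∎

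**Lemma A.5.** *Let $a$ have the form (A.6), with $\mathrm d\varpi\ge\beta\,\mathrm ds$ on $[s_0,s_0e^L]$, where $L\ge1$. Let $P$ and $R$ be real polynomials of degree at most $m$, where $m\ge4$ and $R$ has no positive zero. Then*

$$
\epsilon:=\sup_{z>0}\Big|a(z)-\frac{P(z)}{R(z)}\Big|\ge c\,\beta\,m^{-8}\exp\{-2\pi^2(m+1)/L\}.
$$

*Proof.* Put $\eta=L/(m+1)$ and $\iota=m^{-3}$. For $j=0,\dots,m$, let $s_j=s_0e^{j\eta}$ and $I_j=[s_j,(1+\iota)s_j]$. These are disjoint subintervals of $[s_0,s_0e^L]$. Let $\mathcal Z$ be the set of their $2m+2$ endpoints, and let $\Omega(x)=\prod_{z\in\mathcal Z}(x-z)$.

The divided difference $u\mapsto\sum_{z\in\mathcal Z}u(z)/\Omega'(z)$ annihilates polynomials of degree at most $2m$. It maps $z^{2m+1}$ to $1$, and $-1/(z+s)$ to $1/\Omega(-s)>0$. Applying it to $R^2a-RP$ and using (A.6), we find

$$
\epsilon\sum_{z\in\mathcal Z}\frac{R(z)^2}{|\Omega'(z)|}\ \ge\ \int\frac{R(-s)^2}{\Omega(-s)}\,\mathrm d\varpi(s).\tag{A.7}
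$$

To compare the two sides, define

$$
E_j=\prod_l(s_j+s_l),\qquad D_j=s_j\prod_{l\ne j}|s_j-s_l| .
$$

Since $\log\coth(x/2)$ is decreasing on $(0,\infty)$ with integral $\pi^2/4$,

$$
\frac{E_j}{D_j}=2\prod_{l\ne j}\coth\frac{|j-l|\eta}2\le H:=2\exp\Big(\frac{\pi^2}{2\eta}\Big).
$$

The relative gaps between the $s_j$ are at least $1/\{2(m+1)\}$. So moving points within their intervals changes each factor of $E_j$ or $D_j$ by a ratio $1+O(m^{-2})$, and changes each product by a bounded ratio. In particular, $\Omega(-s)\le CE_j^2$ on $I_j$, and $|\Omega'(z)|\ge c\,\iota D_l^2/s_l$ at both endpoints of $I_l$.

Let $t_j$ minimise $|R(-s)|$ over $I_j$, and put

$$
\Lambda=\sum_j\frac{s_jR(-t_j)^2}{E_j^2}.
$$

This is positive, because $R$ cannot have $m+1$ zeros. The right-hand side of (A.7) is at least $c\beta\iota\Lambda$.

For an endpoint $z$ of $I_l$, Lagrange interpolation at $-t_0,\dots,-t_m$ gives

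$$
|R(z)|\le C\sum_j|R(-t_j)|\,\frac{E_l}{s_l+s_j}\,\frac{s_j}{D_j}.
$$

Using $\sqrt{s_js_l}\le s_j+s_l$ and the Cauchy–Schwarz inequality, we obtain $s_lR(z)^2/D_l^2\le CmH^4\Lambda$. So the left-hand side of (A.7) is at most $C\epsilon m^2\iota^{-1}H^4\Lambda$. Thus $\epsilon\ge c\beta\iota^2m^{-2}H^{-4}$, as claimed. ∎

*Proof of Theorem 2.* Apply Lemma A.5 with $\beta=c/\lambda\ge c/m$ and $L=c\lambda$, as provided by Lemma A.4. Since $m\ge\lambda$, the remaining constant can be absorbed into the exponential. ∎

*Proof of Corollary 2.* The kernel example of Theorem 2 satisfies Assumption 1 in dimension one, with $X_1=0$, $X_{1/2}=1$ and $V=1$. For $m\ge C\lambda\log\lambda$, any fixed power of $m$ can be absorbed into the exponential. This gives the lower bounds.

The measure (5) defines an $m$-particle representation. So the upper bounds follow from Theorem 1, using $\log\Delta\le\lambda$ in general and $\log\Delta\le d\log(1+\lambda)$ in dimension $d$. ∎

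### A.5 Proof of Theorem 3

*Step 1: a complex integral representation.* Put $\eta=\lambda/n$, so that $\alpha=m\eta$. Termwise integration gives, for $\operatorname{Re}s>0$,

$$
\int_0^\infty e^{-sA}A^\alpha e^{-\tau A}\phi_\alpha(\tau A)\,\mathrm dA=\Gamma(\alpha+1)\,s^{-\alpha-1}e^{-\alpha\tau/s}.
$$

Set $u_i=\tau_ip_i^*/\eta$. The constraint in (10) becomes $|u_i|\le p_i^*/(4\bar p_i)$, and this bound lies between $1/(4B)$ and $1/4$.

Invert the Laplace transform along the line $s=\eta(1-w_i)/p_i^*$, where $w_i=u_i+\mathrm iv_i$ and $v_i\in\mathbb R$. The inversion integral converges absolutely, because $\alpha>0$. Up to a positive factor independent of $A_i$ and $\tau_i$, it gives

$$
A_i^\alpha\,\phi_\alpha(\tau_iA_i)\,e^{-\eta A_i/p_i^*}\propto\int_{\mathbb R}\exp\{-\mathrm i\eta v_i(A_i/p_i^*-m)\}\,\omega(w_i)\,\mathrm dv_i,
$$

where, for $w=u+\mathrm iv$,

$$
\omega(w)=\frac\alpha{2\pi}(1-w)^{-\alpha-1}\exp\Big(-\mathrm i\alpha v-\frac{\alpha u}{1-w}\Big).
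$$

Define $\xi(\theta)=\eta\sum_iw_i\{p_\theta(x_i)/p_i^*-1\}$. This is (A.3) with

$$
Q=Q_n,\qquad\zeta_i=\sqrt\alpha\,w_i,\qquad Y_i(\theta)=n^{-1/2}\{p_\theta(x_i)/p_i^*-1\},\qquad V=B^2 .
$$

We have $\sum_j\operatorname{Im}\xi(\theta_j)=\eta\sum_iv_i(A_i/p_i^*-m)$. After shifting $t$ by $\eta\sum_iu_i$, we also have $h_j=t+\operatorname{Re}\xi(\theta_j)$.

By (9), $\mathrm d\Pi^{\otimes m}\propto\prod_ie^{-\eta A_i/p_i^*}\,\mathrm dQ_n^{\otimes m}$. So under (10), the density of $\theta_{1:m}$ with respect to $Q_n^{\otimes m}$ has a positive multiple $W$ satisfying

$$
\int fW\,\mathrm d\mu=\int_{\mathcal B}\int_{\mathbb R}T(t,\xi)\,\mathrm dt\,\prod_{i=1}^n\omega(w_i)\,\mathrm du_i\,\mathrm dv_i,\tag{A.8}
$$

where $\mathcal B=\{w\in\mathbb C^n:|u_i|\le p_i^*/(4\bar p_i)\text{ for all }i\}$. Let $\rho=1/(8B)$ and $D_0=\{\max_i|w_i|\le\rho\}$, which is a circular subset of $\mathcal B$.

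*Step 2: the integral over $D_0$.* Let $\gamma(w)=(\alpha/2\pi)e^{-\alpha|w|^2/2}$ be the density of $\zeta_i/\sqrt\alpha$. Substituting $\mathrm iv=w-u$ and $2uw=w^2+|w|^2$ shows that $\omega=\gamma e^{\mathcal G}$ for $|w|<1$, where

$$
\mathcal G(w)=-\log(1-w)-\alpha\sum_{r\ge3}\Big(\frac12-\frac1r\Big)w^r-\frac{\alpha|w|^2w}{2(1-w)}.
$$

Rotation leaves $|w|$ unchanged. So for $|w|\le1/8$, the function $z\mapsto\mathcal G(zw)$ on the unit circle extends holomorphically to $|z|<8$ and vanishes at the origin. Hence $R=\mathbf 1_{D_0}\prod_ie^{\mathcal G(w_i)}$ has the extension property required by Proposition A.3. It also follows that $\operatorname{Re}\mathcal G$ has mean zero on circles about the origin.

For $|w|\le1/8$,

$$
|\mathcal G(w)|\le\tfrac87\big(|w|+\alpha|w|^3\big)\le\tfrac17\big(1+\alpha|w|^2\big).
$$

Using $e^{2x}\le1+2x+2x^2e^{2|x|}$, in which the linear term integrates to zero, we obtain

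$$
\int_{|w|\le\rho}|e^{\mathcal G}|^2\gamma\ \le\ 1+C\int_{\mathbb C}\big(|w|^2+\alpha^2|w|^6\big)e^{2\alpha|w|^2/7}\,\gamma\ \le\ 1+\frac C\alpha.\tag{A.9}
$$

So Proposition A.3 applies with $M=e^{Cn/\alpha}$, and $\mathrm{pr}(D_0^c)\le ne^{-\alpha\rho^2/2}$.

*Step 3: the integral outside $D_0$.* Let $|u|\le1/4$, and put $y=|1-w|^2\ge(1-u)^2$. Then

$$
|\omega(w)|=\frac\alpha{2\pi}\,y^{-1/2}e^{-\alpha\Phi},\qquad\Phi=\frac12\log y+\frac{u(1-u)}y .
$$

At $v=0$ we have $\Phi=\log(1-u)+u/(1-u)\ge u^2/4$. For fixed $u$ we have $\partial\Phi/\partial y\ge1/(6y)$. Therefore

$$
\Phi\ge\frac{u^2}4+\frac16\log\Big(1+\frac{v^2}2\Big)\ge\frac16\log\Big(1+\frac{|w|^2}2\Big).
$$

For $\alpha\ge12$, integration in polar coordinates gives

$$
\int_{|u|\le1/4,\ |w|>\rho}|\omega|\ \le\ \delta_0:=16(1+\rho^2/2)^{-\alpha/12}\le16e^{-c\alpha/B^2}.
$$

With suitable constants in $\epsilon_m$, the hypothesis $\epsilon_m\le1$ implies both $\alpha\ge12$ and $n\delta_0\le1$.

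By (A.9) and the Cauchy–Schwarz inequality, $\int_{|w|\le\rho}|\omega|\le1+C/\alpha$. A union bound over the coordinates then gives

$$
\int_{\mathcal B\setminus D_0}\prod_i|\omega(w_i)|\le n\delta_0(1+C/\alpha+\delta_0)^{n-1}\le e\,n\delta_0\,e^{Cn/\alpha}.
$$

By Lemma A.2(i), this region contributes at most $CmG\,n\delta_0e^{Cn/\alpha}$ to (A.8).

*Step 4: conclusion.* Combining Steps 2 and 3,

$$
\Big|\frac\Delta G\int fW\,\mathrm d\mu-\mu(f)\Big|\le Cm^2\Delta\,e^{Cn/\alpha}\big\{e^{-cm/(\lambda B^2)}+ne^{-c\alpha/B^2}\big\}.
$$

This is (A.5) for the $\epsilon_m$ of Theorem 3. Both inequalities in (6) now follow as in the proof of Theorem 1. ∎
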